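# A Short Proof of the Optimal Energy Transmission Policy for Asynchronous Multiuser MIMO Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits sum rate maximization in an asynchronous multiuser multiple-input multiple-output (MIMO) wireless powered communication network (WPCN) with given phase durations. A theorem of Lee, Kim, Lee, and Lee states that the power beacon should spend its energy as early as possible, along the dominant eigenvectors of certain weighted channel matrices. We prove it by one chain of inequalities, with no multipliers for the power constraints and no analysis of active sets. The eigenvector formula is optimal when the dominant eigenvalues are simple, as the original statement presupposes. It is the unique optimum when they are also positive and strictly decreasing, as in the original proof. For arbitrary channels, the same power allocation remains optimal and all energy lies in the dominant eigenspaces. An exact example shows that the rank-one conclusion can fail without simple eigenvalues, even on an open set of channels.**

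***Index Terms*—Energy beamforming, multiple-input multiple-output (MIMO), summation by parts, wireless powered communication networks (WPCNs).**

## I. Introduction

In a wireless powered communication network (WPCN), users run their uplink on energy harvested from a dedicated transmitter [1]. When this power beacon (PB) has several antennas and a limited budget, it must decide both when to radiate and in which direction. For the asynchronous multiple-input multiple-output (MIMO) WPCN, in which users stop harvesting at different times, both decisions are described by the main theorem of Lee, Kim, Lee, and Lee [2, Theorem 1].

### A. Related Works and Motivations

Each decision had been studied separately before [2]. Zhang and Ho [3] showed that a single energy receiver is best served along the dominant eigenvector of its channel Gram matrix. With many receivers, Xu *et al.* [4] noted that several beams are generally needed, and showed that these can be sent one at a time. Ju and Zhang [5] studied the allocation of power over time under average and peak constraints. For single-antenna users with energy causality, Lee *et al.* [6, Theorem 1] used cumulative transmitted energies to show that the budget should be spent as early as possible.

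In the MIMO setting the two decisions interact, because the best direction depends on which users are still harvesting. The proof in [2, Appendix A] handles this through the Karush–Kuhn–Tucker (KKT) conditions. It assigns $K+1$ multipliers to the power constraints of the PB and determines, case by case, which of them vanish. We know of no other proof of the theorem.

### B. Contributions and Organization

We show that these multipliers and cases are unnecessary. An optimal policy maximizes a weighted sum of the harvested energies. Bounding this sum by dominant eigenvalues and summing by parts gives a chain of inequalities whose two ends coincide. Its equality conditions are the theorem.

The tools are classical. The eigenvalue bound is the one behind [3], and cumulative energies appear in [6]. Summation by parts is the standard justification of greedy rules such as those for the continuous knapsack [7] and for polymatroids [8]. Our contribution is the reduction of the theorem in [2] to these steps. A short further argument, a matrix version of the early spending principle of [6], covers the eigenvalue ties that [2] excludes.

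Section II states the problem and Section III gives the theorem. Section IV compares the two proofs, Section V tests the eigenvalue conditions on an example, and Section VI concludes. The complete proof of the theorem is Appendix A.

We write $\mathbf{X}\succeq\mathbf{Y}$ if $\mathbf{X}-\mathbf{Y}$ is positive semidefinite, $\|\cdot\|$ for the Euclidean or spectral norm, and $(x)^+$ for $\max\{x,0\}$. Logarithms are natural. An eigenvalue of a Hermitian matrix is *simple* if its eigenspace is one-dimensional.

## II. System Model

We use the model of [2]. A PB with $N_P$ antennas charges $K$ users with $N_U$ antennas each, and they transmit to a base station with $N_B$ antennas. User $i$ has downlink channel $\mathbf{G}_i\in\mathbb{C}^{N_U\times N_P}$, uplink channel $\mathbf{H}_i\in\mathbb{C}^{N_B\times N_U}$, and harvesting efficiency $\eta_i\in(0,1]$. A unit frame consists of $K+1$ phases with given durations $\delta_j\ge 0$. Put $\tau_j=\delta_1+\cdots+\delta_j$ and $\tau_0=0$. User $i$ harvests in phases $j\le i$ and transmits in phases $j>i$.

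Let $\mathbf{W}_j\succeq\mathbf{0}$ ($j\le K$) and $\mathbf{V}_{ij}\succeq\mathbf{0}$ ($i<j\le K+1$) be the transmit covariance matrices of the PB and of user $i$ in phase $j$, multiplied by $\delta_j$. We denote these collections by $\mathbf{W}$ and $\mathbf{V}$. With average power budget $P_A>0$ and peak power budget $P_P>0$, the policies available to the PB form the set

$$\mathcal{W}=\Big\{\mathbf{W}:\ \mathbf{W}_j\succeq\mathbf{0},\ \ \operatorname{tr}(\mathbf{W}_j)\le P_P\delta_j\ \ \forall j,\ \ \sum_{j=1}^K\operatorname{tr}(\mathbf{W}_j)\le P_A\Big\}.\tag{1}$$

User $i$ harvests and consumes the energies

$$E_i(\mathbf{W})=\eta_i\sum_{j=1}^{i}\operatorname{tr}(\mathbf{G}_i\mathbf{W}_j\mathbf{G}_i^H),\qquad C_i(\mathbf{V})=\sum_{j=i+1}^{K+1}\operatorname{tr}(\mathbf{V}_{ij}),\tag{2}$$

respectively. The sum rate is

$$R(\mathbf{V})=\sum_{j=2}^{K+1}\delta_j\log\Big|\mathbf{I}+\frac{1}{\delta_j}\sum_{i=1}^{j-1}\mathbf{H}_i\mathbf{V}_{ij}\mathbf{H}_i^H\Big|,\tag{3}$$

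where a phase of zero duration contributes zero. For given durations, problem (P2) of [2] reads

$$\text{(P)}:\quad\max_{\mathbf{W}\in\mathcal{W},\ \{\mathbf{V}_{ij}\succeq\mathbf{0}\}}R(\mathbf{V})\quad\text{s.t.}\quad C_i(\mathbf{V})\le E_i(\mathbf{W}),\quad i=1,\dots,K.\tag{4}$$

This is a convex problem with a compact feasible set, so its optimal value $R^\star$ is attained.

The theorem is stated in terms of optimal dual variables for the $K$ constraints in (4). These are numbers $\mu_i^\star\ge0$ such that

$$R(\mathbf{V})+\sum_{i=1}^K\mu_i^\star\big(E_i(\mathbf{W})-C_i(\mathbf{V})\big)\le R^\star\quad\text{for all }\mathbf{W}\in\mathcal{W},\ \{\mathbf{V}_{ij}\succeq\mathbf{0}\}.\tag{5}$$

As in [2], their existence comes from Slater's condition.¹ The variables $\{\mu_i^\star\}$ of [2] satisfy (5), as we check in Section III-B.

> ¹ If a concave function has a finite maximum over a convex set under finitely many affine inequalities, and some point of the set satisfies all of them strictly, then multipliers as in (5) exist [9, Sec. 8.3]. Here, $\mathbf{V}=\mathbf{0}$ and $\mathbf{W}_j=\epsilon\delta_j\mathbf{I}$ with small $\epsilon>0$ give strict inequality for each user with $\tau_i\mathbf{G}_i\neq\mathbf{0}$. Any other user has $E_i\equiv0$ on $\mathcal{W}$. Apply the result with that user's $\mathbf{V}_{ij}$ fixed at zero and its constraint omitted, and set $\mu_i^\star=\|\mathbf{H}_i\|^2$. Restoring its $\mathbf{V}_{ij}$ adds at most $\mu_i^\star C_i(\mathbf{V})$ to the rate, since $\log|\mathbf{A}+\mathbf{X}|\le\log|\mathbf{A}|+\operatorname{tr}(\mathbf{X})$ for $\mathbf{A}\succeq\mathbf{I}$ and $\mathbf{X}\succeq\mathbf{0}$. Thus (5) holds.

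## III. Optimal Solution for Asynchronous WPCN

### A. Optimal Energy Transmission

Fix any $\{\mu_i^\star\}$ satisfying (5), and define

$$\mathbf{B}_j=\sum_{i=j}^K\mu_i^\star\eta_i\mathbf{G}_i^H\mathbf{G}_i,\qquad j=1,\dots,K.\tag{6}$$

Let $\lambda_j$ be the largest eigenvalue of $\mathbf{B}_j$, let $\mathbf{u}_j$ be a corresponding unit eigenvector, and put $\lambda_{K+1}=0$. Since $\mathbf{B}_1\succeq\cdots\succeq\mathbf{B}_K\succeq\mathbf{0}$, we have $\lambda_1\ge\cdots\ge\lambda_{K+1}$.

By the end of phase $j$, the PB can have radiated at most

$$m_j=\min\{P_P\tau_j,\,P_A\}.\tag{7}$$

The allocation that meets all these bounds is $\zeta_j=m_j-m_{j-1}$. If $L$ is the largest $l\in\{1,\dots,K+1\}$ with $P_P\tau_{l-1}\le P_A$, then for $j=1,\dots,K$,

$$\zeta_j=\begin{cases}P_P\delta_j,& j<L,\\ P_A-P_P\tau_{L-1},& j=L,\\ 0,& j>L.\end{cases}\tag{8}$$

These are the power control factors in [2, Eq. (27)], with the case $L=1$ added.

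***Theorem 1:*** For arbitrary channels and durations, the following statements hold.

(a) Every optimal solution of (P) satisfies $\mathbf{B}_j\mathbf{W}_j^\star=\lambda_j\mathbf{W}_j^\star$ for all $j$.

(b) Some optimal solution satisfies $\operatorname{tr}(\mathbf{W}_j^\star)=\zeta_j$ for all $j$. Every optimal solution does so if

$$\lambda_1>\cdots>\lambda_K>0.\tag{9}$$

(c) For an optimal solution with the traces in (b), and each $j$ for which $\lambda_j$ is simple or $\zeta_j=0$,

$$\mathbf{W}_j^\star=\zeta_j\mathbf{u}_j\mathbf{u}_j^H.\tag{10}$$

In particular, if every $\lambda_j$ is simple, then (10) is an optimal policy for the PB. If (9) also holds, it is the only one.

*Proof:* The argument is given in Appendix A.

Equations (8) and (10) are the conclusion of [2, Theorem 1], and both eigenvalue conditions are used there. The ordering (9) is taken to hold for random channels in [2, Appendix A and footnote 4]. Simplicity is implicit. It is needed for "the" dominant eigenvector to determine (10), and for the step from Eq. (58) to Eq. (63) of [2]. Section V shows that it cannot be deleted.

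When $\lambda_j$ is repeated, the time sharing of [4] still realizes the optimum with one dominant beam at a time. Take a solution as in (b) and a phase with $\zeta_j>0$, and write its spectral decomposition as $\mathbf{W}_j^\star=\sum_k w_k\mathbf{v}_k\mathbf{v}_k^H$ with $w_k>0$. By (a), each $\mathbf{v}_k$ is a dominant eigenvector of $\mathbf{B}_j$. The PB sends it at power $\zeta_j/\delta_j$ for a fraction $w_k/\zeta_j$ of the phase.

### B. Optimal Dual Variables

In [2], the power constraints in (1) are dualized as well. The Lagrangian $\mathcal{L}$ used there is the left side of (5) plus

$$\beta\Big(P_A-\sum_{j=1}^K\operatorname{tr}(\mathbf{W}_j)\Big)+\sum_{j=1}^K\nu_j\big(P_P\delta_j-\operatorname{tr}(\mathbf{W}_j)\big),\tag{11}$$

with $\beta,\nu_j\ge0$. Theorem 1 does not need these multipliers, but the algorithm of [2] does. Their values in [2, Lemma 1] can be verified directly.

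***Lemma 1:*** For any $\{\mu_i^\star\}$ satisfying (5), the choice $\beta=\lambda_L$ and $\nu_j=(\lambda_j-\lambda_L)^+$ gives an optimal dual solution for $\mathcal{L}$, with dual value $R^\star$.

*Proof:* The verification is given in Appendix B.

The duality gap for $\mathcal{L}$ is therefore zero. Since (11) is nonnegative on $\mathcal{W}$, the variables $\{\mu_i^\star\}$ of every optimal dual solution in the sense of [2] satisfy (5).

## IV. Conventional Proof

The proof in [2] begins with the positivity of all $\mu_i^\star$ and four families of KKT conditions. It then treats $\beta^\star=0$ and $\beta^\star>0$ separately. In the second case, it introduces the set of phases with $\nu_j^\star>0$ and finds $\mathbf{W}_j^\star$ on this set and in two subcases outside it. Finally, it uses (9) to show that the set is an initial segment, and recovers $L$ from feasibility.

In Appendix A, the single chain (14) replaces all of these steps. Its first inequality gives the beam directions and its second gives the powers. The three regimes in (8) need no separate treatment, because they are the increments of one sequence (7). Phases of zero duration and vanishing $\mu_i^\star$ need none either. The last paragraph of Appendix A is required only when (9) fails, a case that [2] does not treat.

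## V. Numerical Example

For many energy receivers under fairness constraints, optimal covariance matrices of higher rank were observed in [4]. An exactly solvable example shows that they also occur in (P). It plays no part in the proof of Theorem 1.

***Proposition 1:*** Let $K=N_B=4$, $N_P=N_U=2$, $\eta_i=1$, $\delta_j=1/5$, $P_A=1$, and $P_P=5$, so that $L=2$ and $(\zeta_1,\dots,\zeta_4)=(1,0,0,0)$.

(a) On a nonempty open set of channels, (9) holds and every optimal solution has $\operatorname{rank}(\mathbf{W}_1^\star)=2$.

(b) For some channels, there is an optimal solution with $\operatorname{tr}(\mathbf{W}_1^\star)<\zeta_1$.

*Proof:* The channels are constructed in Appendix C.

The set in (a) has positive probability under independent Rayleigh fading. Hence, for given durations, the rank-one formula follows neither from (9) nor from the randomness of the channels. Part (b) shows that the second sentence of Theorem 1(b) would be false with condition (9) deleted.

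## VI. Conclusion

We have derived the optimal energy transmission of the asynchronous MIMO WPCN with given durations from an eigenvalue bound and a summation by parts. Spending energy as early as possible within the dominant eigenspaces is optimal for all channels. This gives the beamforming formula of [2] when the dominant eigenvalues are simple. We have not examined how often they are repeated when the durations are also optimized.

## Appendix A: Proof of Theorem 1

Let $(\mathbf{W}^\star,\mathbf{V}^\star)$ be any optimal solution. By (2) and (6), the weighted harvested energy is

$$\Phi(\mathbf{W})\triangleq\sum_{i=1}^K\mu_i^\star E_i(\mathbf{W})=\sum_{j=1}^K\operatorname{tr}(\mathbf{B}_j\mathbf{W}_j).\tag{12}$$

The policy $\hat{\mathbf{W}}_j=\zeta_j\mathbf{u}_j\mathbf{u}_j^H$ lies in $\mathcal{W}$, because $0\le\zeta_j\le P_P\delta_j$ and $\sum_j\zeta_j=m_K\le P_A$. Substituting $(\hat{\mathbf{W}},\mathbf{V}^\star)$ into (5) and cancelling $R(\mathbf{V}^\star)=R^\star$ gives

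$$\Phi(\hat{\mathbf{W}})\le\sum_{i=1}^K\mu_i^\star C_i(\mathbf{V}^\star)\le\Phi(\mathbf{W}^\star).\tag{13}$$

Put $s_j=\sum_{k\le j}\operatorname{tr}(\mathbf{W}_k^\star)$, so that $s_j\le m_j$ by (1). Summing by parts and using $\lambda_j\ge\lambda_{j+1}$, we obtain

$$\begin{aligned}\Phi(\mathbf{W}^\star)&\le\sum_{j=1}^K\lambda_j\operatorname{tr}(\mathbf{W}_j^\star)=\sum_{j=1}^K(\lambda_j-\lambda_{j+1})s_j\\&\le\sum_{j=1}^K(\lambda_j-\lambda_{j+1})m_j=\sum_{j=1}^K\lambda_j\zeta_j=\Phi(\hat{\mathbf{W}}).\end{aligned}\tag{14}$$

By (13), both inequalities are equalities, term by term.

The first gives $\operatorname{tr}\big((\lambda_j\mathbf{I}-\mathbf{B}_j)\mathbf{W}_j^\star\big)=0$. Both factors are positive semidefinite, so their product vanishes, which is (a). Under (9), the second gives $s_j=m_j$ for all $j$, that is, $\operatorname{tr}(\mathbf{W}_j^\star)=\zeta_j$. If $\lambda_j$ is simple, (a) makes $\mathbf{W}_j^\star$ a multiple of $\mathbf{u}_j\mathbf{u}_j^H$, and the multiple is its trace. As zero trace forces $\mathbf{W}_j^\star=\mathbf{0}$, (c) follows.

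It remains to attain the traces $\zeta_j$ when (9) fails. We let the PB radiate the same energy in the same order, but at peak power. Define $\mathbf{M}(t)=\mathbf{W}_j^\star/\operatorname{tr}(\mathbf{W}_j^\star)$ for $s_{j-1}<t\le s_j$, an empty range if $\mathbf{W}_j^\star=\mathbf{0}$, and $\mathbf{M}(t)=\mathbf{I}/N_P$ for $t>s_K$. Then $\mathbf{W}_j'=\int_{m_{j-1}}^{m_j}\mathbf{M}(t)\,dt$ is positive semidefinite with trace $\zeta_j$, so $\mathbf{W}'\in\mathcal{W}$. For every $i$,

$$\sum_{j\le i}\mathbf{W}_j'=\int_0^{m_i}\mathbf{M}(t)\,dt\succeq\int_0^{s_i}\mathbf{M}(t)\,dt=\sum_{j\le i}\mathbf{W}_j^\star.\tag{15}$$

Hence $E_i(\mathbf{W}')\ge E_i(\mathbf{W}^\star)$, and $(\mathbf{W}',\mathbf{V}^\star)$ is feasible with rate $R^\star$. This establishes (b). ∎

## Appendix B: Proof of Lemma 1

By (8), the stated multipliers satisfy

$$\beta P_A+P_P\sum_{j=1}^K\nu_j\delta_j=\lambda_L(P_A-P_P\tau_{L-1})+P_P\sum_{j<L}\lambda_j\delta_j=\Phi(\hat{\mathbf{W}}).\tag{16}$$

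Therefore,

$$\mathcal{L}=\Big[R(\mathbf{V})+\Phi(\hat{\mathbf{W}})-\sum_{i=1}^K\mu_i^\star C_i(\mathbf{V})\Big]+\sum_{j=1}^K\operatorname{tr}\big((\mathbf{B}_j-(\beta+\nu_j)\mathbf{I})\mathbf{W}_j\big).\tag{17}$$

For all $\mathbf{W}_j\succeq\mathbf{0}$ and $\mathbf{V}_{ij}\succeq\mathbf{0}$, the bracket is at most $R^\star$ by (5), and the last sum is nonpositive because $\beta+\nu_j\ge\lambda_j$. The dual value is thus at most $R^\star$. By weak duality, no dual value is below $R^\star$. ∎

## Appendix C: Proof of Proposition 1

We use the Bloch parametrization and the tetrahedral projectors familiar from quantum measurement theory [10]. For $\mathbf{r}\in\mathbb{R}^3$, let

$$\boldsymbol{\rho}(\mathbf{r})=\frac12\begin{bmatrix}1+r_3&r_1-\sqrt{-1}\,r_2\\ r_1+\sqrt{-1}\,r_2&1-r_3\end{bmatrix}.\tag{18}$$

Its determinant is $(1-\|\mathbf{r}\|^2)/4$. So the positive semidefinite $2\times2$ matrices of trace one are the $\boldsymbol{\rho}(\mathbf{r})$ with $\|\mathbf{r}\|\le1$, and the rank-one projectors are those with $\|\mathbf{r}\|=1$. Also, $\operatorname{tr}(\boldsymbol{\rho}(\mathbf{a})\boldsymbol{\rho}(\mathbf{r}))=(1+\mathbf{a}^T\mathbf{r})/2$.

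Let the unit vectors $\mathbf{a}_1,\dots,\mathbf{a}_4$ be the vertices of a regular tetrahedron, so that $\sum_i\mathbf{a}_i=\mathbf{0}$ and $\mathbf{a}_i^T\mathbf{a}_k=-1/3$ for $i\ne k$. Take $\mathbf{G}_i=\boldsymbol{\rho}(\mathbf{a}_i)$ and $\mathbf{H}_i=[\mathbf{e}_i\ \ \mathbf{0}]$, where $\mathbf{e}_i$ is the $i$th standard basis vector of $\mathbb{C}^4$. Then $\sum_i\mathbf{G}_i^H\mathbf{G}_i=2\mathbf{I}$, and hence $\sum_iE_i(\mathbf{W})\le2$ on $\mathcal{W}$.

We first solve this instance. Let $x_{ij}$ be the $(1,1)$ entry of $\mathbf{V}_{ij}$, for the ten pairs $1\le i<j\le5$. We have $\log(1+y)\le\log2+(y-1)/2$, with equality only at $y=1$. Every feasible point therefore satisfies

$$R(\mathbf{V})=\frac15\sum_{i<j}\log(1+5x_{ij})\le2\log2-1+\frac12\sum_{i<j}x_{ij}\le2\log2-1+\frac12\sum_iE_i(\mathbf{W})\le2\log2.\tag{19}$$

Equality throughout forces $x_{ij}=1/5$ and $E_i(\mathbf{W})=(5-i)/5$. Conversely, any $\mathbf{W}\in\mathcal{W}$ with these energies achieves $2\log2$ with $\mathbf{V}_{ij}=\operatorname{diag}(1/5,0)$.

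For $\mathbf{W}=(\boldsymbol{\rho}(\mathbf{r}),\mathbf{0},\mathbf{0},\mathbf{0})$, the condition on the energies reads $\mathbf{a}_i^T\mathbf{r}=c_i$, where $(c_1,\dots,c_4)=(3,1,-1,-3)/5$. Since $\sum_ic_i=0$ and the $\mathbf{a}_i$ span $\mathbb{R}^3$, its unique solution is

$$\mathbf{r}_0=\frac34\sum_{i=1}^4c_i\mathbf{a}_i,\qquad\|\mathbf{r}_0\|^2=\frac34\sum_{i=1}^4c_i^2=\frac35<1.\tag{20}$$

Thus $R^\star=2\log2$. Let $R_1$ be the maximum in (P) under the restriction $\mathbf{W}=(\mathbf{v}\mathbf{v}^H,\mathbf{0},\mathbf{0},\mathbf{0})$ with $\|\mathbf{v}\|=1$. This maximum is attained by compactness, so (20) gives $R_1<R^\star$.

For (b), note that $\boldsymbol{\rho}(\mathbf{r}_0)$ is positive definite. For small $\epsilon>0$, the policy $(\boldsymbol{\rho}(\mathbf{r}_0)-\epsilon\boldsymbol{\rho}(-\mathbf{a}_1),\ \epsilon\boldsymbol{\rho}(-\mathbf{a}_1),\ \mathbf{0},\ \mathbf{0})$ lies in $\mathcal{W}$. It delivers the same energies, since $\operatorname{tr}(\boldsymbol{\rho}(\mathbf{a}_1)\boldsymbol{\rho}(-\mathbf{a}_1))=0$. It is therefore optimal, and its first trace is $1-\epsilon$.

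For (a), we vary the channels. The feasible $\mathbf{V}$ are exactly those of the form $\mathbf{V}_{ij}=E_i(\mathbf{W})\mathbf{X}_{ij}$ with $\mathbf{X}_{ij}\succeq\mathbf{0}$ and $\sum_j\operatorname{tr}(\mathbf{X}_{ij})\le1$. In these variables, $R^\star$ and $R_1$ are maxima of a jointly continuous function over compact sets that do not depend on the channels. Both are thus continuous in the channels, and $R_1<R^\star$ holds on an open neighborhood of the instance above.

Within this neighborhood, the channels with every $\mathbf{G}_i$ invertible and every $\mathbf{H}_i\ne\mathbf{0}$ form a nonempty open set. There each $\mu_i^\star$ is positive, since otherwise $\mathbf{V}_{i5}=t\mathbf{I}$ with $t\to\infty$ would violate (5). Every summand in (6) is then positive definite, which gives (9). By Theorem 1(b), every optimal policy has the form $(\mathbf{W}_1^\star,\mathbf{0},\mathbf{0},\mathbf{0})$ with $\operatorname{tr}(\mathbf{W}_1^\star)=1$. Since $R_1<R^\star$, the matrix $\mathbf{W}_1^\star$ has rank two. ∎
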